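\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Op}{\mathcal{O}(\mathbf{X})}
\newcommand{\Kp}{\mathcal{K}(\mathbf{X})}
\newcommand{\Cl}{\mathcal{C}(\mathbf{X},\mathbf{k}_\bot)}
\newcommand{\cB}{\overline{B}}
\newcommand{\LC}{\mathrm{locallyConstant}}

\title{Verifying Local Constancy of Classifiers\\ with One Compactness Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crook, Morgan, Pauly and Roggenbach showed that, on an effectively locally compact computable metric space, one algorithm can both certify that a classifier is constant on a small ball and detect adversarial examples in it. We give a short proof from the definitions, which never computes a ball as a compact or overt set. Their theorem extends the algorithm to all radii when closed balls are compact. We show that this extension is computable exactly when the compactness is uniformly effective. Under topological compactness alone, the halting problem is always a sufficient oracle, and sometimes a necessary one.
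\end{abstract}

\section{Introduction}

A classifier produced by machine learning (ML) may change its answer under a tiny perturbation of the input \cite{szegedy}. Finding such \emph{adversarial examples}, or certifying their absence, is a basic verification task. Crook, Morgan, Pauly and Roggenbach \cite{cmpr} used computable analysis to determine how much of it can be done without knowing how the classifier was built.

In their model, a classifier $f$ on a metric space $\X$ either returns a colour from $\mathbf{k}=\{0,\ldots,k-1\}$, $k>0$, or runs forever, in which case its value is $\bot$. Write $B(x,r)$ and $\cB(x,r)$ for the sets of points at distance $<r$ and $\leq r$ from $x$. For $r>0$, the value $\LC(x,r,f)$ is
\begin{align}
1 &\quad\text{iff}\quad \forall y\in\cB(x,r)\ \ f(y)=f(x)\neq\bot, \label{eq:yes}\\
0 &\quad\text{iff}\quad \exists y_0,y_1\in B(x,r)\ \ \bot\neq f(y_0)\neq f(y_1)\neq\bot, \label{eq:no}
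\end{align}
and $\bot$ otherwise. Their main theorem \cite[Theorem 10]{cmpr} makes two assertions about an effectively locally compact computable metric space:\footnote{All numbering and comments refer to the arXiv version of February 2021.}
\begin{itemize}
\item \emph{Local.} From $x$ one can compute some $E^x>0$ and an algorithm for $\LC(x,r,f)$ which works for all $r<E^x$ and all $f$.
\item \emph{Global.} If every closed ball is compact, the bound $E^x$ can be dropped.
\end{itemize}

The proof in \cite{cmpr}, which is the only one we know of, computes $\cB(x,r)$ as a compact set and the closure of $B(x,r)$ as an overt set, and passes them to general verification routines. We dispense with both constructions and with the routines. Any compact set \emph{containing} the ball will do, and the definition of effective local compactness supplies one. A single test on this set recognises \eqref{eq:yes}, and a search through a dense sequence recognises \eqref{eq:no}.

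This proves the local assertion as stated. It also proves the global one if ``compact'' is read as ``uniformly computably compact''. The proof in \cite{cmpr} claims more, namely computability from topological compactness of the balls. We do not prove that claim, because it is false: it fails for a subspace of $\mathbb{N}$. We show that the effective hypothesis is necessary, and determine what holds without it.

Section \ref{sec:background} has the definitions and our one lemma, and Section \ref{sec:main} has the proof. Section \ref{sec:learners} applies the same argument to the other theorem of \cite{cmpr}, on sparse training data. Section \ref{sec:spaces} concerns the hypothesis of the global assertion, and is not needed for the earlier proofs.

\section{Computing with points and subsets of a metric space}
\label{sec:background}

Algorithms in computable analysis receive their inputs as infinite sequences, called \emph{names}, and may be multi-valued in that their outputs depend on the names. A property is \emph{semidecidable} if some machine, given names of the inputs, halts precisely when the property holds. Such properties are closed under finite conjunctions and, by parallel search, under existential quantification over $\mathbb{N}$. Functions and sets are named by programs with oracles. Hence fixing some arguments of an algorithm computably yields a name of a function or set in the remaining ones. See \cite{weihrauch,pauly-synthetic} for background.

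\subsection*{The formal setting}

A \emph{computable metric space} $\X$ is a metric space $(X,d)$ with a dense sequence $(a_i)_{i\in\mathbb{N}}$ such that $d(a_i,a_j)$ is computable from $i,j$. Completeness is not required. A name of $x$ is any $p\in\mathbb{N}^{\mathbb{N}}$ with $d(x,a_{p(n)})<2^{-n}$ for all $n$; the other customary conventions differ from this by an index shift. The metric is computable, so $d(x,y)<r$ and $d(x,y)>r$ are semidecidable. We use three derived spaces.
\begin{itemize}
\item An open set $U\in\Op$ is named by a program with oracle semideciding $y\in U$, given $y\in\X$.
\item A compact set $K\in\Kp$ is named by a program with oracle semideciding $K\subseteq U$, given $U\in\Op$.
\item A \emph{classifier} $f\in\Cl$ is named by a program with oracle which, given $y\in\X$, announces the colour $f(y)$, or stays silent forever if $f(y)=\bot$.
\end{itemize}
Thus $f(y)=f(z)\neq\bot$ and $\bot\neq f(y)\neq f(z)\neq\bot$ are semidecidable in $f,y,z$. Our verifiers have values in $\mathbf{2}_\bot$, so they too express $\bot$ by silence.

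\begin{definition}[{\cite[Definition 1]{pauly-lc}}]
\label{def:elc}
$\X$ is \emph{effectively locally compact} if, given $x\in U\in\Op$, we can compute some $V\in\Op$ and $K\in\Kp$ with $x\in V\subseteq K\subseteq U$.
\end{definition}

The following standard fact says that a halting computation has seen only finitely much of its input.

\begin{lemma}
\label{lem:use}
Given $x\in U\in\Op$, we can compute some $E>0$ with $B(x,E)\subseteq U$. In particular, every non-empty $U\in\Op$ contains some $a_i$.
\end{lemma}

\begin{proof}
Run the test for $U$ on the given name $p$ of $x$. It halts having read at most $p(0),\ldots,p(t)$, for some $t$. Put $E=\min_{n\leq t}\bigl(2^{-n}-d(x,a_{p(n)})\bigr)>0$. By the triangle inequality, every $y\in B(x,E)$ has a name beginning with $p(0),\ldots,p(t)$. The test halts on that name too, so $y\in U$.
\end{proof}

\section{Verifying classifiers on balls}
\label{sec:main}

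Say that the closed balls of $\X$ are \emph{uniformly computably compact} if $(x,r)\mapsto\cB(x,r):\X\times\mathbb{R}^+\to\Kp$ is well-defined and computable. This is so in $\mathbb{R}^n$, for example.

\begin{theorem}
\label{theo:main}
Let $\X$ be an effectively locally compact computable metric space.
\begin{enumerate}
\item Given $x\in\X$, we can compute some real $E^x>0$ together with the operation
\[ \LC_x:(0,E^x)\times\Cl\to\mathbf{2}_\bot,\qquad (r,f)\mapsto\LC(x,r,f). \]
\item If the closed balls are uniformly computably compact, then $\LC:\X\times\mathbb{R}^+\times\Cl\to\mathbf{2}_\bot$ is computable.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, Definition \ref{def:elc} with $U=X$ gives $x\in V\subseteq K$, and Lemma \ref{lem:use} gives $E^x$ with $B(x,E^x)\subseteq V$. For the second, take $K=\cB(x,r)$. Either way we have $K\in\Kp$ with $\cB(x,r)\subseteq K$ for the radii in question. Run the following in parallel:
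\begin{itemize}
\item Answer $1$ on confirming $K\subseteq W$, where $W=\{y\mid d(x,y)>r\ \text{ or }\ f(y)=f(x)\neq\bot\}$.
\item Answer $0$ on finding $i,j$ with $a_i,a_j\in B(x,r)$ and $\bot\neq f(a_i)\neq f(a_j)\neq\bot$.
\end{itemize}
The condition defining $W$ is semidecidable, so we can compute $W\in\Op$ and submit it to the test for $K$. The points outside $W$ are exactly the counterexamples to \eqref{eq:yes}, and they all lie in $K$. So $K\subseteq W$ iff \eqref{eq:yes} holds.

If the search for $i,j$ succeeds, then \eqref{eq:no} holds. Conversely, if $y_0,y_1$ witness \eqref{eq:no}, then each of the two sets $B(x,r)\cap f^{-1}(f(y_t))\in\Op$ contains some $a_i$ by Lemma \ref{lem:use}, so the search succeeds.

As \eqref{eq:yes} and \eqref{eq:no} exclude each other, this computes $\LC(x,r,f)$. In the first part, fixing the inputs $x$ and $K$ yields the required name of $\LC_x$.
\end{proof}

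In ML terms, the verifier fixes one region $K$ around $x$ before seeing the classifier or the radius. It then checks that each point of $K$ is either too far away to matter or has the colour of $x$.

\subsection*{Relation to the earlier proof}

The proof in \cite{cmpr} obtains a compact ball from \cite[Proposition 12]{pauly-lc}. That result is stated for spaces with an \emph{effective relatively compact system}, a structure linked to Definition \ref{def:elc} by \cite[Propositions 7 and 8]{pauly-lc}. The proof then passes to smaller compact balls, obtains $\operatorname{cl}B(x,r)$ as an overt set, transfers witnesses from the closure to the open ball, and calls the two routines $\mathrm{forallValue}$ and $\mathrm{existsValue}$ for each colour. Above, the only auxiliary result is Lemma \ref{lem:use}. The local part constructs no compact set beyond the one it is given, and queries that set once.

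The gain comes from removing these intermediate stages; the ingredients that remain are known. Running a positive and a negative test in parallel is the plan of \cite{cmpr}. Fitting a ball inside $V$ is a step in the proof of \cite[Proposition 12]{pauly-lc}. Adding the complement of a closed set to an open set, as in $W$, is the usual proof that closed subsets of compact sets are compact, and searching a dense sequence is the usual source of overtness \cite{escardo,pauly-synthetic}.

\section{Learners and sparse training data}
\label{sec:learners}

A \emph{learner} is a map $L\in\mathcal{C}((\X\times\mathbf{k})^*,\Cl)$ turning a finite list of labelled points into a classifier. Given $L$, a list $D$, a point $x$ and $N\in\mathbb{N}$, an \emph{extension} is a list $s=((y_1,m_1),\ldots,(y_j,m_j))$ with $0\leq j\leq N$. Write $F(s)=L(Ds)(x)$ for the value at $x$ after $s$ has been appended to $D$.

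\begin{definition}[{\cite[Definition 17]{cmpr}}]
Let $\varepsilon>0$. The list $D$ is \emph{dense} at $x$ if $F(s)=F(s')\neq\bot$ for all extensions $s,s'$ whose points have distance $\geq\varepsilon$ from $x$. It is \emph{sparse} at $x$ if $\bot\neq F(s)\neq F(s')\neq\bot$ for some extensions $s,s'$ whose points have distance $>\varepsilon$ from $x$.
\end{definition}

\begin{theorem}[{\cite[Theorem 18]{cmpr}}]
Let $\X$ be a computable metric space which is computably compact, i.e.\ $X$ is a computable element of $\Kp$. The map sending $(L,N,\varepsilon,D,x)$ to $1$ if $D$ is dense at $x$, to $0$ if it is sparse at $x$, and to $\bot$ otherwise, is computable.
\end{theorem}

\begin{proof}
The empty extension $\langle\rangle$ is allowed, so density says that for each of the finitely many label sequences $(m_1,\ldots,m_j)$ with $j\leq N$,
\[ \forall y_1\in X\cdots\forall y_j\in X\quad\bigl(\exists i\ d(x,y_i)<\varepsilon\bigr)\ \text{ or }\ F((y_1,m_1),\ldots,(y_j,m_j))=F(\langle\rangle)\neq\bot. \]
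The inner condition is semidecidable, and each universal quantifier preserves this, being a test of the form $X\subseteq W$. Answer $1$ when all these tests succeed.

In parallel, search for witnesses of sparsity all of whose points are among the $a_i$, and answer $0$ on success. If there are witnesses at all, there are such ones: we can replace their points one at a time by Lemma \ref{lem:use}, since the admissible replacements of a point form a non-empty element of $\Op$. Finally, density and sparsity exclude each other.
\end{proof}

\section{Remarks on spaces with compact balls}
\label{sec:spaces}

\paragraph*{The effective hypothesis is necessary.}
The assumption in Theorem \ref{theo:main}(2) cannot be weakened.

\begin{proposition}
If $\LC$ is computable on $\X\times\mathbb{R}^+\times\Cl$, then the closed balls of $\X$ are uniformly computably compact.
\end{proposition}

\begin{proof}
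From $U\in\Op$ compute the classifier $f_U$ which is $0$ on $U$ and $\bot$ elsewhere. Then $\cB(x,r)\subseteq U$ iff $\LC(x,r,f_U)=1$, which is semidecidable in $x,r,U$.
\end{proof}

\paragraph*{Topological compactness is not enough.}
To obtain uniformly computably compact balls, \cite{cmpr} appeals to \cite[Proposition 10]{pauly-lc}, by which a compact space with an effective relatively compact system is computably compact. The proof of that proposition chooses a finite subcover non-effectively. This is harmless for one space, but it does not give an algorithm for all balls at once.

\begin{proposition}
\label{prop:counter}
There is a complete, effectively locally compact computable metric space in which every closed ball is finite, but for which $\LC$ is not computable. Any oracle relative to which it is computable decides the halting problem $H\subseteq\mathbb{N}$.
\end{proposition}

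\begin{proof}
Let $X=\{3n\mid n\in\mathbb{N}\}\cup\{3n+1\mid n\in H\}$ with $d(x,y)=|x-y|$, and let $(a_i)$ be a computable enumeration of $X$. A name $p$ denotes the integer $a_{p(0)}$, and from an integer in $X$ we can find a name by searching the enumeration. So equality is decidable, and $V=K=\{x\}$ satisfies Definition \ref{def:elc}. The space is complete and its balls are finite.

Consider the computable classifier $f(y)=y\bmod 3$; if $k=1$, replace the colour $1$ by $\bot$. The ball $\cB(3n,\frac32)$ is $\{3n,3n+1\}$ if $n\in H$, and $\{3n\}$ otherwise. Hence $\LC(3n,\frac32,f)=1$ iff $n\notin H$. Computing $\LC$ therefore lets us enumerate the complement of $H$, and so decide $H$.
\end{proof}

The same example shows that \cite[Proposition 11]{cmpr} needs the effective hypothesis. That proposition approximates from below the supremum of the radii on which $f$ has a constant colour. At $3n$, this supremum is $1$ if $n\in H$ and at least $2$ otherwise.

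\paragraph*{What topological compactness does give.}
The algorithm of Theorem \ref{theo:main} works whenever some $K\in\Kp$ containing the ball is available. So the only remaining issue is how to find one.

\begin{proposition}
\label{prop:proper}
Let $\X$ be an effectively locally compact computable metric space whose closed balls are topologically compact. Then $\LC$ is
\begin{enumerate}
\item computable on the inputs with $d(a_0,x)+r<n$, for each fixed $n\in\mathbb{N}$;
\item computable on all inputs relative to $H$, and in particular continuous;
\item computable on all inputs, if the closed balls are also connected.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V^q\subseteq K^q$ be the sets that the algorithm of Definition \ref{def:elc} produces from a name $q$ of a point and a fixed computable name of $U=X$. We can enumerate the eventually constant names, since $(i_0,\ldots,i_t,j,j,\ldots)$ is a name iff $d(a_j,a_{i_n})<2^{-n}$ for all $n\leq t$.

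The sets $V^q$ for these names cover $X$. Indeed, let $p$ name $x$. The test for $x\in V^q$ halts when $q=p$, having read only a finite prefix of $q$. By density, some eventually constant name $q$ has that prefix, and then $x\in V^q$.

Taking unions over the first $m$ enumerated names gives computable increasing sequences $V_m\in\Op$ and $K_m\in\Kp$ with $V_m\subseteq K_m$ and $\bigcup_m V_m=X$. Each closed ball, being compact, lies in some $V_m$. Moreover, $y\notin K_m$ is equivalent to $K_m\subseteq\{z\mid d(y,z)>0\}$ and hence semidecidable. So $K_m$ is closed by Lemma \ref{lem:use}. It remains to find $m$ with $\cB(x,r)\subseteq K_m$.
\begin{enumerate}
\item Build into the program one $m$ with $B(a_0,n)\subseteq K_m$.
\item Find $n$ with $d(a_0,x)+r<n$. Since $K_m$ is closed, $B(a_0,n)\not\subseteq K_m$ iff some $a_i$ lies in $B(a_0,n)\setminus K_m$. This is a computably enumerable relation in $n$ and $m$, so with $H$ we can find an $m$ for which it fails.
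\item Search for $m$ with $x\in V_m$ and $K_m\subseteq V_m\cup\{y\mid d(x,y)>r\}$. Any $m$ with $\cB(x,r)\subseteq V_m$ qualifies, so the search ends. For the $m$ found, $\cB(x,r)\cap K_m=\cB(x,r)\cap V_m$ is non-empty, closed and open in the ball. By connectedness it is the whole ball.\qedhere
\end{enumerate}
\end{proof}

By Proposition \ref{prop:counter}, the oracle in the second item is optimal.

\paragraph*{Compact balls in the literature.}
Running a local compactness algorithm on a dense set of names is a device from \cite[Proposition 8]{pauly-lc}. Melnikov and Nies \cite[Lemma 3.2]{mn} use it to build a stronger kind of exhaustion for Polish spaces. They also record the well-known fact that the halting problem makes a compact computable Polish space computably compact \cite[Section 2.3]{mn}. Effective versions of the requirement that closed balls be compact are studied by Koh, Melnikov and Ng \cite[Section 2.4]{kmn} under the name \emph{effectively proper} metrics.

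\section{Future work}

The space in Proposition \ref{prop:counter} is discrete, whereas connected balls rule out any such example. Feature spaces that mix categorical and continuous data lie between these cases. It would be useful to have a geometric condition, covering such spaces, under which effective local compactness and compact balls already imply that the balls are uniformly computably compact.

\end{document}
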